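# Multiplicative Approximation of Flow Interdiction under Imperfect Inspection Is PSPACE-Complete, Even on Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A border agency can staff only some of its checkpoints each day, and a staffed checkpoint stops only part of the contraband. The Network Flow Interdiction Game of Guo, An, Zick and Miao asks for the randomized staffing that minimizes the surviving flow. We determine the complexity of approximating this minimum multiplicatively: i) The problem is in PSPACE, and on networks with $m$ edges it is PSPACE-hard even for the factor $2^{m^{1-\varepsilon}}$, for every fixed $\varepsilon\in(0,1)$; ii) Hardness holds on series-parallel networks whose stations share any fixed rational inspection probability in $(0,1)$, with capacities written in binary; iii) It also holds for a single smuggler on planar unit-capacity networks with inspection probabilities $1/2$ and $3/4$; iv) Unless the polynomial hierarchy equals PSPACE, strategies within this factor cannot always be sampled by polynomial-size circuits on either class, however long one spends designing them. On both classes, staffing no checkpoint at all is a $2^{O(m)}$-approximation.

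## 1 Introduction

Smugglers learn where checkpoints are staffed, so a defender with few inspection teams has to deploy them at random. Guo *et al.* [2016] formalized this task as the Network Flow Interdiction Game (*NFIG*). The defender randomizes over sets of $k$ stations, the attacker routes a capacitated flow, and each operated station removes a fixed fraction of what passes through it. Their Column and Constraint Generation (*CCG*) algorithm handles the exponentially large strategy spaces through repeated calls to integer programming solvers.

Two hopes lie behind this line of work. The first is that the difficulty sits in NP-hard subproblems, so that a strong solver and a tolerance for error will be enough. The second is that a good strategy, even if it is hard to find, can be stored as a short program that draws each day's deployment. We examine both:

> *Can near-optimal checkpoint strategies be computed with the help of a solver, or at least be represented compactly, on networks that look like road systems?*

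When quality is measured by the ratio of surviving flows, the worst-case answer to both parts is no, unless the polynomial hierarchy (PH) equals PSPACE.

**Our Contributions:** Although *NFIG* has only one move per player, we show that approximating its value is PSPACE-complete. i) We prove hardness for the factor $2^{m^{1-\varepsilon}}$ on series-parallel networks with identical imperfect stations and capacities written in binary. ii) We prove the same hardness without large numbers, for one smuggler on a planar unit-capacity network with inspection probabilities $1/2$ and $3/4$. iii) We deduce that, unless PH = PSPACE, approximately optimal strategies do not always have polynomial-size samplers. This covers explicit lists of deployments, marginals with an efficient rounding rule, and polynomial-size neural policies.

The main difficulty is that *NFIG* has very little structure in which to encode a computation. The defender may choose any $k$ stations, and changing one station changes the payoff by only a constant factor. Our central tool, THEOREM 4, uses the convexity of imperfect inspection to impose arbitrary linear equations along paths on the defender, with an exponential penalty for breaking them often.

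**Related Work:** Randomized inspection of a single evader goes back to Washburn and Wood [1995]. Large network security games are usually solved by strategy generation [Jain *et al.*, 2011] or by learned policies [Xue *et al.*, 2021]. Guo *et al.* [2016] prove that the defender's best response in *NFIG* is NP-hard, and Lin *et al.* [2026] prove hardness of best responses in a related detection game. Deterministic flow interdiction, by contrast, has an approximation scheme on planar networks [Phillips, 1993].

With perfect inspection on every edge, *NFIG* becomes path-based randomized network interdiction, whose value has an $O(k)$-approximation [Bertsimas *et al.*, 2016]. The closest lower bounds that we know concern its exact value on general directed networks. Computing that value is NP-hard [Disser and Matuschke, 2020] and $\mathrm{P}^{\mathrm{NP}[\log]}$-hard [Matuschke, 2025]. The latter reduction simulates several commodities by one, as Section 4 does by a different mechanism. Grüne *et al.* [2026] obtain PSPACE-complete interdiction games by allowing an unbounded number of moves.

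Fortnow *et al.* [2008] study zero-sum games whose payoffs are given by arbitrary circuits, and observe that multiplicative approximation is in PSPACE. Our upper bound applies their observation. Our starting point for hardness, PROPOSITION 3, uses the arithmetization behind IP = PSPACE [Lund *et al.*, 1992; Shamir, 1992; Shen, 1992]. Its idea of checking a randomly chosen step of the protocol comes from one-round proof systems for PSPACE [Feige and Kilian, 1997; Ito *et al.*, 2009]. Our contribution is to realize such a check with only stations, capacities and a budget.

**Motivating Domain:** Guo *et al.* designed *NFIG* for tactical checkpoints on the roads near the US–Mexico border. Roads are close to planar, and the inspection probabilities in their synthetic experiments lie between $0.4$ and $0.6$. We therefore insist on planar networks and constant inspection probabilities. Our instances are still worst-case constructions, and Section 6 says which goals they leave untouched.

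## 2 Preliminaries

We use the model of Guo *et al.* [2016]. An instance has a connected undirected graph $G=(V,E)$ with $m=|E|$, a source $s$, a sink $t$, positive rational capacities $c_e$, and a budget $k$. It also has a set $I\subseteq V\cup E$ of *inspection stations* with rational inspection probabilities $\tau_i\in[0,1]$. Let $\mathcal P$ be the set of simple $s$-$t$ paths.

Our hard instances have stations only on edges. They use parallel edges, which can be removed by subdivision. The hardness proofs also hold when the edges are directed from $s$ towards $t$.

**Strategies:** A defender pure strategy is a set $S\subseteq I$ of at most $k$ operated stations. Requiring exactly $k$ makes no difference, since an extra station never hurts her. A mixed strategy $\mathbf x$ is a distribution over such sets. The attacker chooses a flow from
$$\mathcal F=\Big\{\mathbf f\ge \mathbf 0:\ \sum\nolimits_{p\in\mathcal P:\,e\in p}f_p\le c_e\ \ \forall e\in E\Big\}.$$

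**Utility:** The fraction of the flow on $p$ that survives $S$ is $\Phi(S,p)=\prod_{i\in S\cap p}(1-\tau_i)$. The attacker gains, and the defender loses,
$$U_a(\mathbf x,\mathbf f)=\mathbb E_{S\sim\mathbf x}\sum\nolimits_{p\in\mathcal P}\Phi(S,p)f_p .$$

**Equilibrium:** The value of the game with budget $k$ is
$$\mathrm{val}(k)=\min\nolimits_{\mathbf x}\max\nolimits_{\mathbf f\in\mathcal F}U_a(\mathbf x,\mathbf f).$$
Fractional budgets are rounded down. We consider two classes of instances.

- $\mathrm{SP}(\tau)$, for a fixed rational $\tau\in(0,1)$. The network is two-terminal series-parallel, every $\tau_i$ equals $\tau$, and capacities are integers written in binary.
- $\mathrm{UNIT}$. The network is planar, all capacities are $1$, the source has degree one, and every $\tau_i$ is $1/2$ or $3/4$.

In $\mathrm{UNIT}$, a maximum flow is just a distribution over paths. The attacker is therefore a single smuggler, and $\mathrm{val}(k)$ is his probability of getting through.

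## 3 Main Result and Proof Approach

We first state the classification, and then give the two tools shared by both reductions. All proofs are in Appendix A.

### 3.1 The Complexity of NFIG

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and one of the classes $\mathrm{SP}(\tau)$ or $\mathrm{UNIT}$. Given an instance of the class and a rational $\theta>0$, it is PSPACE-hard to distinguish between*
$$\mathrm{val}(k)\le\theta\qquad\text{and}\qquad \mathrm{val}\big((1+m^{-\varepsilon})k\big)\ge 2^{m^{1-\varepsilon}}\theta .$$
*In particular, approximating $\mathrm{val}(k)$ within a factor $2^{m^{1-\varepsilon}}$ is PSPACE-hard for every such $\varepsilon$.*

**Proposition 2.** *For every* NFIG *instance and $\delta>0$, the value can be approximated within a factor $1+\delta$ in space polynomial in the input size and $1/\delta$.*

The factor in THEOREM 1 is nearly the largest possible. In both classes $\Phi(S,p)\ge 2^{-O(m)}$, so every strategy, including the empty one, is within $2^{O(m)}$ of optimal.

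### 3.2 From Formulas to Boxes

We reduce from deciding a fully quantified 3-CNF formula $\Psi$ with $d$ variables, which is PSPACE-complete. Below, "polynomial" means polynomial in $|\Psi|$. A *box* in $A=A_0\times\dots\times A_d$ is a set $B=B_0\times\dots\times B_d$ with $B_j\subseteq A_j$. It is described by the bits $b_{j,a}=\mathbf 1[a\in B_j]$. The defender will choose a box, the attacker will choose a point, and his goods will get through when the point is in the box.

**Proposition 3.** *From $\Psi$ one can compute in polynomial time explicit sets $A_0,\dots,A_d$, an integer $Q\ge2$, polynomially bounded positive integers $\beta_0,\dots,\beta_d$ and $1/\gamma$, and a Boolean circuit $\Gamma$ with the following properties. The circuit maps each input, called a* seed*, to a box $B$ and to bits $\chi_0,\dots,\chi_d$. The* odds *$o_j=2^{\beta_j\chi_j}$ always have product $Q$. Moreover:*

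*i) If $\Psi$ is true, there is a distribution over seeds such that, for all $\mathbf a\in A$ and $J\subseteq\{0,\dots,d\}$,*
$$\mathbb E\prod\nolimits_{j\in J}o_j\,b_{j,a_j}\le 1. \tag{1}$$
*In particular, $\Pr[\mathbf a\in B]\le 1/Q$.*

*ii) If $\Psi$ is false, there is a distribution $\mu$ on $A$ with $\mu(B)\ge \exp(2\gamma)/Q$ for every seed.*

### 3.3 Templates and Amplification

We must now confine the defender to deployments that encode seeds, and enlarge the gap $\exp(2\gamma)$. One construction does both.

**Templates:** Fix a rational $q\in(0,1)$. A *template* $H$ is a graph with terminals $s,t$ and $n$ edges. Each edge is *plain*, *permanent* or *variable*, and each non-plain edge has a weight $\omega_e\in\{1,2\}$. A *setting* $z$ gives a bit $z_e$ to each variable edge. The length of a path is
$$\mathrm{len}_z(p)=\sum_{e\in p\text{ permanent}}\omega_e+\sum_{e\in p\text{ variable}}\omega_ez_e .$$

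The template comes with $R\le n$ *tests*. Test $\alpha\in\{1,\dots,R\}$ is a pair of simple $s$-$t$ paths $(p_\alpha,p'_\alpha)$, where $p'_\alpha$ has no variable edge and has length $h_\alpha$. A setting is *consistent* if $\mathrm{len}_z(p_\alpha)=h_\alpha$ for every $\alpha$. We require that a consistent setting exists, and that each variable edge $e$ lies on a positive number $\deg(e)$ of the paths $p_\alpha$.

Extend $\mathrm{len}$ linearly to real vectors $y$. There is an integer $Z$, independent of $y$, such that
$$\sum\nolimits_\alpha\big(\mathrm{len}_y(p_\alpha)-h_\alpha\big)=\sum\nolimits_e\omega_e\deg(e)\,y_e-Z. \tag{2}$$
Both sides vanish at a consistent setting, and $0\le Z\le\sum_\alpha h_\alpha\le2n^2$.

**Chains:** For positive integers $K$ and $T$, build the network $G(H,K,T)$ as follows. Replace each variable edge $e$ by a *bundle* of $K\omega_e\deg(e)$ parallel edges of weight $\omega_e$. Put a station with inspection probability $1-q^{\omega}$ on every edge of weight $\omega$. Then join $T$ copies in series. With $n_0$ the number of permanent edges of $H$, set
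$$k=T(n_0+KZ).$$

To *deploy* $z$ in a copy is to operate all its permanent stations and the whole bundle of each $e$ with $z_e=1$. A path $p$ of that copy then has survival $q^{\mathrm{len}_z(p)}$. By (2), deploying any consistent settings in the $T$ copies uses exactly $k$ resources.

A distribution on simple $s$-$t$ paths of $H$ *lifts* to the chain. Draw a path independently for each copy, and replace each variable edge by an independent uniform member of its bundle. For $\alpha\ge1$, let $\nu_\alpha$ be the lift of the uniform distribution on $\{p_\alpha,p'_\alpha\}$, and let $\sigma_\alpha=q^{h_\alpha}$.

**Theorem 4.** *There is an integer $C_q$, depending only on $q$, with the following property. Let $\sigma_0,\gamma\in(0,1]$, and let $\nu_0$ be the lift of a path distribution satisfying*
$$\mathbb E_p\,q^{\mathrm{len}_z(p)}\ge \exp(\gamma)\,\sigma_0\quad\text{for every consistent }z. \tag{3}$$
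*Put $K=C_q\lceil n^4/\gamma^2\rceil$. Then for every $T$ and every set $S$ of at most $(1+1/K)k$ stations of $G(H,K,T)$, some $\alpha\in\{0,\dots,R\}$ satisfies*
$$\mathbb E_{p\sim\nu_\alpha}\Phi(S,p)\ge \exp(T/K)\,\sigma_\alpha^T .$$

The bundle sizes are chosen so that the budget limits the mean amount of inspection that the tests meet. A copy that is far from every consistent setting makes this amount fluctuate in some test. Survival is a strictly convex function of the amount, so the fluctuation helps the attacker, and his gains multiply along the chain.

## 4 Identical Stations on Series-Parallel Networks

Let $q=1-\tau$, and give every non-plain edge weight $1$. Choose a polynomially bounded integer $M\ge2$ with $q^M\le\gamma/Q$, and put $\sigma_0=1/Q+q^M$.

### 4.1 Equations and Skeleton

Write $\Gamma$ with NOT gates and with OR gates on two distinct wires, so that every input feeds a gate. Introduce a 0/1 unknown for each wire. A NOT gate from $x$ to $g$ gives the equation $x+g=1$. An OR gate from $x,y$ to $g$ gives, with fresh unknowns $g',g'',r$,
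$$g+g'=1,\qquad g+g''=1,\qquad x+y+r+g'+g''=2 .$$
These three equations are solvable exactly when $g=x\vee y$. Call all the unknowns so far *auxiliary*.

For each $j$ and $a\in A_j$, add $M$ *main* unknowns, each with an equation $x+b_{j,a}=1$. Number all equations $1,\dots,R$. Each has right-hand side $\mathrm{rhs}(\alpha)\le2$ and contains at most one main unknown.

The *cell* of an unknown is a variable edge in parallel with a *bypass* edge. For each $a\in A_j$, join the cells of its $M$ main unknowns in series. Join these $|A_j|$ lanes in parallel to form *stage* $j$. The *skeleton* is the series composition of the $d+1$ stages and all auxiliary cells. Every simple $s$-$t$ path in it crosses the same number $\Lambda$ of cells.

Edges now receive colors, possibly several each. Color $0$ goes to all main variable edges and all auxiliary bypasses. For each equation $\alpha$, fix an $s$-$t$ path that uses the variable edges of its unknowns and otherwise uses only bypasses. Give the edges of this path color $\alpha$. Delete uncolored bypasses.

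### 4.2 Separating the Colors

A *filter* of color $\alpha$ and length $h$ is a path made of one plain edge, its *meter*, followed by $h$ permanent edges. For a skeleton edge, take one filter of color $\alpha$ and length $\alpha M$ for each color $\alpha$ of the edge, and join these filters in parallel. If the edge is a bypass, replace it by this graph. If it is variable, insert this graph in series after it.

For $\alpha\ge1$, let $p_\alpha$ follow the path of color $\alpha$ through the filters of color $\alpha$. Add a further filter $p'_\alpha$ of color $\alpha$ directly between $s$ and $t$, of length
$$h_\alpha=\alpha M\Lambda+\mathrm{rhs}(\alpha).$$
This completes a series-parallel template $H$. Its consistent settings are exactly the solutions of the equations.

Form $G(H,K,T)$ with $K$ as in THEOREM 4. Give each meter of color $\alpha$ capacity $C_\alpha=\lceil\sigma_\alpha^{-T}\rceil$, and give all other edges capacity $\max_\alpha C_\alpha$. Flow that strays to a higher color meets more stations. Flow that strays to a lower color is limited by that color's meters.

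**Proposition 5.** *This instance is in $\mathrm{SP}(\tau)$. If $\Psi$ is true, then $\mathrm{val}(k)\le2m$. If $\Psi$ is false, then $\mathrm{val}((1+1/K)k)\ge \exp(T/K)/(R+1)$.*

## 5 A Single Smuggler on Planar Networks

With unit capacities, meters can no longer keep the tests apart. We instead give all tests the same length, in such a way that switching between them gains nothing. Let $q=1/2$.

### 5.1 Computing with Faces

Draw a horizontal $s$-$t$ path of $h$ permanent edges of weight $1$. This is the first *frontier*. A *rewrite* selects a nonempty subpath of the current frontier and draws a new path with the same endpoints just above it. The next frontier uses the new path in place of the old one. The graph stays planar, with $s$ and $t$ on the outer face.

Each later frontier, paired with the first, is a test. Thus every $h_\alpha$ equals $h$, and a setting is consistent exactly when every rewrite preserves length.

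We write frontiers as words. The symbol $\mathbf 1$ is a permanent edge, a bit $x$ is a variable edge of weight $1$ set to $x$, and $\bar x=1-x$. The *block* $x^r\bar x^r$ consists of $r$ copies of $x$ followed by $r$ copies of $\bar x$. Its length is $r$ whatever $x$ is, and its midpoint is at length $rx$ from its start.

**Proposition 6.** *For every $M\ge1$, one can construct $h$ and a sequence of rewrites, in time polynomial in $|\Psi|$ and $M$, such that consistent settings correspond bijectively to seeds. Under this correspondence, the last frontier consists of some permanent edges followed, for $j=0,\dots,d$ in turn, by*

*i) the blocks $(\bar b_{j,a})^M(b_{j,a})^M$ for all $a\in A_j$, and then*

*ii) the block $(\chi_j)^{\beta_j}(\bar\chi_j)^{\beta_j}$.*

### 5.2 Links

Let $u_{j,a}$ and $v_j$ be the midpoints of the blocks in i) and ii). Under a consistent setting, let $\Pi(v)$ be the length of the last frontier from $s$ to $v$. Since blocks have constant length, there are integers $U_{j,a}<V_j$, independent of the seed, with
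$$\Pi(u_{j,a})=U_{j,a}+M\bar b_{j,a},\qquad \Pi(v_j)=V_j+\beta_j\chi_j. \tag{4}$$

Join $u_{j,a}$ to $v_j$ by a *link*, which is a new path of $V_j-U_{j,a}$ permanent edges of weight $1$. Draw the links above the last frontier. Links with the same $j$ are nested, and links with different $j$ span disjoint intervals, so the resulting template $H$ is planar.

Taking a link is a bet that $a\in B_j$. Compared with staying on the frontier, it multiplies survival by $o_j$ if the bet is right and by $o_j2^{-M}$ if it is wrong.

Put $\sigma_0=2^{-h}$ and $\eta=Q2^{-M}$. The number $K$ of THEOREM 4 is polynomial in $|\Psi|$ and $M$, so we can choose a polynomially bounded $M$ with
$$(d+1)\eta\le 1/(2K). \tag{5}$$
Form $G(H,K,T)$, attach a new source by one plain edge, and give every edge capacity $1$.

**Proposition 7.** *This instance is in $\mathrm{UNIT}$. Let $\theta=\big(2^{-h}(1+\eta)^{d+1}\big)^T$. If $\Psi$ is true, then $\mathrm{val}(k)\le\theta$. If $\Psi$ is false, then $\mathrm{val}((1+1/K)k)\ge\theta\exp(T/(2K))/(R+1)$.*

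## 6 Consequences and Limits

**Compact Strategies.** A *sampler* is a Boolean circuit that maps uniform random bits to a set of stations. We allow it to contain SAT-oracle gates, so it may call a solver each time it draws a deployment.

**Theorem 8.** *Fix $\varepsilon\in(0,1)$ and one of the classes $\mathrm{SP}(\tau)$ or $\mathrm{UNIT}$. Suppose that every instance of the class with sufficiently many edges has a sampler, of size polynomial in the instance, that operates at most $(1+m^{-\varepsilon})k$ stations and whose distribution $\mathbf x$ satisfies*
$$\max\nolimits_{\mathbf f\in\mathcal F}U_a(\mathbf x,\mathbf f)\le2^{m^{1-\varepsilon}}\,\mathrm{val}(k).$$
*Then* PH = PSPACE.

The hypothesis asks only that the samplers exist. It places no limit on the time needed to find them.

**Strategy Generation.** If a mixed strategy has $N$ deployments in its support, its most likely deployment loses at most $N$ times as much as it does. That deployment has a trivial sampler. Hence, unless PH = PSPACE, no method that generates $\mathrm{poly}(m)$ deployments can guarantee the factor $2^{m^{1-\varepsilon}}$. This includes *CCG* run for $\mathrm{poly}(m)$ iterations with exact subproblem solvers.

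**Uniform Instances.** Class $\mathrm{SP}(\tau)$ needs large capacities, and class $\mathrm{UNIT}$ needs two kinds of stations. Unless P = PSPACE, these features cannot both be dropped. This follows from standard rounding along shortest-path distances, which is related to the decompositions of marginals by Dahan *et al.* [2022] and Matuschke [2022].

**Proposition 9.** *Suppose all stations have the same inspection probability $\tau<1$. Let $F$ be the maximum flow value and $c_{\min}$ the least capacity. A pure strategy within a factor $F/(c_{\min}(1-\tau))$ of $\mathrm{val}(k)$ can be found in polynomial time.*

**Other Objectives.** In our instances only an exponentially small fraction of the flow survives. The results therefore say nothing about additive error measured as a fixed fraction of $F$. They also do not concern the amount of flow intercepted, which is the quantity in the $1-1/e$ guarantee of Guo *et al.* [2016].

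## 7 Conclusion

Multiplicative approximation of the value of *NFIG* is PSPACE-complete, for every factor from $1+1/\mathrm{poly}(m)$ to $2^{m^{1-\varepsilon}}$. This holds for identical imperfect stations on series-parallel networks with binary-encoded capacities. It also holds for a single smuggler on planar networks with inspection probabilities $1/2$ and $3/4$. Unless PH = PSPACE, good strategies on these classes need not even have short descriptions. Efficient methods with worst-case guarantees must therefore use a different measure of error, more resources, or structure beyond planarity.

## A Proofs of Propositions and Theorems

### A.1 Proof of Theorem 1

Use PROPOSITION 5 with $\theta=2m$, or PROPOSITION 7. In both cases a true formula gives $\mathrm{val}(k)\le\theta$, and a false one gives
$$\mathrm{val}\big((1+1/K)k\big)\ge\theta\cdot\frac{\exp(T/(2K))}{2m(R+1)} .$$
There is a polynomially bounded integer $N$, independent of $T$, with $K\le N$, $R+1\le N$ and $T\le m\le NT$. Take $T=(CN)^{\lceil3/\varepsilon\rceil}$ for a large integer constant $C$.

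Then $m^\varepsilon\ge(CN)^3$, so $m^{-\varepsilon}\le1/K$. Also,
$$T/(2K)\ge m/(2N^2)\ge C^3m^{1-\varepsilon}/2,$$
while $\ln(2m(R+1))\le\ln(2m^2)=O(m^{1-\varepsilon})$. For large $C$, the displayed ratio is therefore at least $2^{m^{1-\varepsilon}}$. Since $T$ is polynomial, the network, its capacities and $\theta$ can be written down in polynomial time.

For the last sentence of the theorem, apply this gap with $\varepsilon/2$ and use that $\mathrm{val}$ is nonincreasing in the budget. ∎

### A.2 Proof of Proposition 2

We use the following theorem of Young [2001]. Given nonnegative matrices $A,C$, nonnegative vectors $b,c$ and $\delta>0$, a parallel algorithm does one of two things. It reports correctly that $Ax\le b$, $Cx\ge c$, $x\ge0$ is infeasible, or it finds $x\ge0$ with $Ax\le(1+\delta)b$ and $Cx\ge c$. Its work is polynomial, and its parallel time is polynomial in $1/\delta$ and the logarithm of the dimensions. As in [Ito, 2009], simulating parallel time by space [Borodin, 1977] makes this a polynomial-space algorithm for exponentially large systems whose entries are computable in polynomial time.

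The attacker always has a best response at a vertex of $\mathcal F$. A vertex uses at most $m$ paths and has entries of polynomial bit length. So $\mathrm{val}(k)\le\theta$ exactly when some $\mathbf x\ge\mathbf 0$ satisfies $\sum_Sx_S\ge1$ and $\sum_Sx_SU_a(S,\mathbf f)\le\theta$ for all feasible flows $\mathbf f$ of a suitable polynomial description length. This system has the required form.

The value is zero exactly when some $S$ has $\Phi(S,p)=0$ for all $p$, which can be checked in polynomial space. Otherwise, every mixed strategy plays some $S$ with probability at least $2^{-|I|}$, and that $S$ leaves a path with positive survival. The value then lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Trying the powers of $1+\delta$ in this range as $\theta$, and rescaling $\delta$, gives the approximation. ∎

### A.3 Proof of Proposition 3

*Arithmetization.* Let $F_1(y_1,\dots,y_d)$ be the product, over the clauses, of $1-\prod(1-\text{literal})$, where $\neg y$ is read as $1-y$. Its degree in each variable is at most $D$, three times the number of clauses. Following Shen [1992], consider three operators on a univariate polynomial $g(X)$:
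$$\forall:\ g(0)g(1),\qquad \exists:\ 1-(1-g(0))(1-g(1)),\qquad \mathrm{Lin}:\ (1-X)g(0)+Xg(1).$$

For each quantifier, from the innermost outwards, apply Lin in every coordinate and then apply the quantifier's operator in its own coordinate. Lin preserves values on $\{0,1\}^d$. A quantifier operator is applied only to a multilinear polynomial, so it produces individual degrees at most $2$.

This gives polynomials $F_1,\dots,F_L$ of individual degree at most $D$, with $F_{i+1}=O_iF_i$ for an operator $O_i$ acting in a coordinate $j(i)$. Over any field, $F_L$ is the constant $1$ if $\Psi$ is true and $0$ otherwise. Pad with Lin operators so that $L+1$ is a power of two, and set $j(0)=j(L)=1$.

Work over the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge2D(L+1)$. Put
$$Q=(L+1)|\mathbb F|^{d-1},\qquad \gamma=1/(8L).$$

*Boxes.* Let $A_1=\dots=A_d=\mathbb F$ and $A_0=\{1,\dots,L\}\times\mathbb F^3$. For $1\le i\le L$, $r\in\mathbb F^d$ and $v\in\mathbb F$, write
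$$\langle i,r,v\rangle=(i,\ r_{j(i-1)},\ r_{j(i)},\ v)\in A_0 .$$

A seed encodes a *level* $i\in\{0,\dots,L\}$, a line $\ell\subseteq\mathbb F^d$ parallel to axis $j(i)$, and a polynomial $g$ of degree at most $D$ on $\ell$. All ranges have sizes that are powers of two, so we can let every string be such a code. At level $L$ we replace $g$ by the constant $1$. Put $g'=F_1|_\ell$ at level $0$, and $g'=O_ig$ at levels $1,\dots,L-1$.

The box is $B=B_0\times\ell$, where
$$B_0=\{\langle i+1,r,g'(r)\rangle: r\in\ell\}\ \cup\ \{\langle i,r,v\rangle: r\in\ell,\ v\ne g(r)\}.$$
The first set is omitted at level $L$ and the second at level $0$.

Set $\beta_0=\log_2(L+1)$ and $\chi_0=1$. For $j\ge1$, set $\beta_j=\log_2|\mathbb F|$ and $\chi_j=\mathbf 1[j\ne j(i)]$. Then $o_j=|\mathbb F|/|B_j|$ for $j\ge1$, and $\prod_jo_j=Q$. All of this is computable from the seed in polynomial time, since only $F_1$ has to be evaluated.

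*Part i).* Choose $i$ and $\ell$ uniformly, and take $g=F_i|_\ell$ when $i\ge1$. This is allowed at level $L$ because $F_L=1$. Then $g'=F_{i+1}|_\ell$ whenever $i<L$. We claim that these $Q$ boxes are pairwise disjoint.

Boxes of the same level have disjoint lines. Boxes whose levels differ by at least two have disjoint sets $B_0$. Suppose that boxes of levels $i-1$ and $i$, with lines $\ell$ and $\ell'$, intersect. Then
$$\langle i,r,F_i(r)\rangle=\langle i,r',v\rangle$$
for some $r\in\ell$, $r'\in\ell'$ and $v\ne F_i(r')$. The lines meet, so $r$ and $r'$ agree outside the coordinates $j(i-1)$ and $j(i)$. The displayed equality makes them agree in those coordinates too, and it gives $v=F_i(r)$. This contradicts $v\ne F_i(r')$.

Disjointness proves (1) for $J=\{0,\dots,d\}$. For $J=\{1,\dots,d\}$, the left side of (1) is $|\mathbb F|^{d-1}\Pr[(a_1,\dots,a_d)\in\ell]=1$. Finally, for $j\ge1$ and any seed, the average of $o_jb_{j,a}$ over $a\in\mathbb F$ is $1$. So the left side of (1) for a general $J$ is an average of left sides for $J\cup\{1,\dots,d\}$, and is at most $1$.

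*Part ii).* Let $\mu$ be the law of $(\langle i',r,F_{i'}(r)\rangle,r)$ for uniform $i'\in\{1,\dots,L\}$ and $r\in\mathbb F^d$. Consider a seed of level $i$.

Suppose first that $i=0$, or that $1\le i<L$ and $g=F_i|_\ell$. Then $g'=F_{i+1}|_\ell$, so $B$ contains the $|\mathbb F|$ outcomes with $i'=i+1$ and $r\in\ell$.

Otherwise $i\ge1$ and $g\ne F_i|_\ell$. This includes level $L$, because $F_L=0$. The two polynomials agree on at most $D$ points, so $B$ contains at least $|\mathbb F|-D$ outcomes with $i'=i$.

In both cases,
$$Q\mu(B)\ge\frac{L+1}{L}\Big(1-\frac D{|\mathbb F|}\Big)\ge1+\frac1{2L}\ge \exp(2\gamma).\qquad ∎$$

### A.4 Proof of Theorem 4

Let $w=\ln(1/q)$. In a given copy, let $y_e$ be the fraction of the bundle of $e$ that lies in $S$. Call $\Delta=\sum_e\omega_e\deg(e)y_e-Z$ the *excess* of the copy. The copy has $K(\Delta+Z)$ operated bundle stations, so the average excess over the copies is at most
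$$(1+1/K)(n_0/K+Z)-Z\le4n^2/K. \tag{6}$$
This is our only use of the budget. We may now add all permanent stations to $S$, since that only decreases $\Phi$.

Fix a copy. Let $N_\alpha$ be the total weight of the operated stations that a path drawn from $\nu_\alpha$ meets in this copy. Put $X_\alpha=\mathbb E\,q^{N_\alpha}/\sigma_\alpha$. By independence, $\mathbb E_{\nu_\alpha}\Phi(S,p)/\sigma_\alpha^T$ is the product of $X_\alpha$ over the copies.

For $\alpha\ge1$, put $Y_\alpha=-w(N_\alpha-\mathbb EN_\alpha)$ and $J_\alpha=\ln\mathbb E\exp(Y_\alpha)$. Jensen's inequality gives $J_\alpha\ge0$. We have
$$\ln X_\alpha=J_\alpha-w(\mathbb EN_\alpha-h_\alpha),\qquad \mathbb EN_\alpha-h_\alpha=\tfrac12\big(\mathrm{len}_y(p_\alpha)-h_\alpha\big).$$
By (2),
$$\sum\nolimits_{\alpha\ge1}\ln X_\alpha=\sum\nolimits_{\alpha\ge1}J_\alpha-w\Delta/2. \tag{7}$$

Let $\xi=\gamma/(4n)$. Call the copy *good* if some consistent $z$ has $|y_e-z_e|\le\xi$ for all $e$, and *bad* otherwise.

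*Good copies.* On any path of $H$, the chosen bundle edges all agree with $z$ with probability at least $1-n\xi\ge\exp(-\gamma/2)$. By (3), $\ln X_0\ge\gamma/2$.

*Bad copies.* We first find a test with $\Pr[N_\alpha\ne h_\alpha]\ge\xi/2$. There are two cases.

- Some $y_e$ lies in $(\xi,1-\xi)$. Take a test with $e\in p_\alpha$, and condition on choosing $p_\alpha$ and on the choices in the other bundles. Then $N_\alpha$ takes two different values, each with probability at least $\xi$. At least one of them is not $h_\alpha$.
- Otherwise $y$ is within $\xi$ of a setting $z$ in every coordinate, and $z$ violates some test $\alpha$. Then $N_\alpha=\mathrm{len}_z(p_\alpha)\ne h_\alpha$ with probability at least $(1-n\xi)/2\ge\xi/2$.

For this test we also have $\Pr[N_\alpha=h_\alpha]\ge1/2$, because of $p'_\alpha$. If $|\mathbb EN_\alpha-h_\alpha|\ge1/2$, then $|Y_\alpha|\ge w/2$ whenever $N_\alpha=h_\alpha$. If not, then $|Y_\alpha|\ge w/2$ whenever $N_\alpha\ne h_\alpha$, since both are integers. Either way, $\Pr[|Y_\alpha|\ge w/2]\ge\xi/2$.

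The function $\psi(u)=\exp(u)-1-u$ is nonnegative, and it is at least $\kappa=\psi(-w/2)>0$ when $|u|\ge w/2$. Since $\mathbb EY_\alpha=0$,
$$J_\alpha=\ln\big(1+\mathbb E\psi(Y_\alpha)\big)\ge\delta:=\ln(1+\kappa\xi/2).$$
In addition, $\ln X_0\ge-2wn$, because $N_0\le2n$ and $\sigma_0\le1$.

*Combining the copies.* Put $\lambda=\delta/(2wn+1)$. Since $\delta\le\kappa\le w/2$, we have $\lambda\le1$. In a bad copy,
$$\lambda\ln X_0+\sum\nolimits_{\alpha\ge1}J_\alpha\ge\delta-2wn\lambda=\lambda .$$
In a good copy, the same expression is at least $\lambda\gamma/2$. So by (7), every copy satisfies
$$\lambda\ln X_0+\sum\nolimits_{\alpha\ge1}\ln X_\alpha\ge\lambda\gamma/2-w\Delta/2 .$$

Let $W_\alpha$ be the sum of $\ln X_\alpha$ over the copies. By (6),
$$\lambda W_0+\sum\nolimits_{\alpha\ge1}W_\alpha\ge T\big(\lambda\gamma/2-2wn^2/K\big).$$
Now $\lambda\ge c_q\gamma/n^2$ for a constant $c_q>0$ depending only on $q$. For large enough $C_q$, the right side is therefore at least $(n+1)T/K$. The coefficients on the left are positive and sum to at most $n+1$. Hence some $W_\alpha$ is at least $T/K$. ∎

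### A.5 Proof of Proposition 5

The network is built by series and parallel compositions, and every station has inspection probability $1-q=\tau$. In such a network, a simple $s$-$t$ path crosses series parts in order and uses exactly one branch of each parallel part that it enters. Note also that $\sigma_0\le(1+\gamma)/Q\le1$.

*True formulas.* Independently in each copy, draw a seed as in PROPOSITION 3(i) and deploy the solution $z$ of the equations that extends it. We need two facts about a simple $s$-$t$ path $p$ of $H$.

(a) *We have $\mathbb E\,q^{\mathrm{len}_z(p)}\le\sigma_0$.* If $p$ uses a filter of positive color, its length is at least $M$. Otherwise it follows the main variable edges of one lane in each stage, and so spells a point $\mathbf a\in A$. Its length is then at least $M$ unless $\mathbf a\in B$, which has probability at most $1/Q$.

(b) *If all filters of $p$ have color at least $\alpha\ge1$, then $\mathrm{len}_z(p)\ge h_\alpha$.* If $p=p'_{\alpha'}$ with $\alpha'\ge\alpha$, this holds because $h_{\alpha'}\ge h_\alpha$. Otherwise $p$ crosses $\Lambda$ filters. If they all have color $\alpha$, then $p=p_\alpha$, which has length $h_\alpha$. If one has a higher color, the length is at least $\alpha M\Lambda+M\ge h_\alpha$.

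Define the color of a path in the chain as the least color of its filters. A path of color $\alpha$ has expected survival at most $\sigma_\alpha^T$. For $\alpha=0$ this follows from (a) and independence, and for $\alpha\ge1$ it follows from (b).

Charge the flow on each path to a meter of that path's color lying on it. Each meter of color $\alpha$ is charged at most $C_\alpha$ flow, of which at most $C_\alpha\sigma_\alpha^T\le2$ survives in expectation. There are at most $m$ meters, so $\mathrm{val}(k)\le2m$.

*False formulas.* Draw $\mathbf a\sim\mu$ and take the path that spells $\mathbf a$ using only filters of color $0$. A consistent setting encodes the box $B$ of some seed, and this path has length $0$ when $\mathbf a\in B$. Since $\mu(B)\ge\exp(2\gamma)/Q\ge\exp(\gamma)\sigma_0$, condition (3) holds.

Let
$$\mathbf f=\frac1{R+1}\sum\nolimits_{\alpha=0}^RC_\alpha\nu_\alpha .$$
Only $\nu_\alpha$ uses meters of color $\alpha$, and the total flow is at most $\max_\alpha C_\alpha$, so $\mathbf f$ is feasible. By THEOREM 4 and $C_\alpha\sigma_\alpha^T\ge1$, it earns at least $\exp(T/K)/(R+1)$ against every set of at most $(1+1/K)k$ stations. It therefore earns as much against every mixture of such sets. ∎

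### A.6 Proof of Proposition 6

Write $[2x]$ for a variable edge of weight $2$ set to $x$. Each arrow below is one rewrite, and the labels show the values forced by preservation of length. A *wire* carrying $x$ is the word $x\bar x$.

*Shift.* The rewrite $\mathbf 1x\to x\mathbf 1$ and its reverse move a permanent edge past a bit without changing the bit. We park all permanent edges at the start of the frontier and fetch them when they are needed.

*Guess and Erase.* The rewrite $\mathbf 1\to x\bar x$ creates a wire carrying an arbitrary bit. The rewrite $x\bar x\to\mathbf 1$ removes a wire.

*Copy.* Use
$$x\,\mathbf 1\ \to\ x\,y\,\bar y\ \to\ [2x]\,\bar x\ \to\ x\,x\,\bar x .$$
The second rewrite replaces $xy$ by one edge of weight $2$. It can preserve length exactly when $y=x$. The mirror image of Copy turns $\mathbf 1x$ into $\bar x\,x\,x$.

*Not and Fan-out.* Applying the mirrored Copy to the first bit of $x\bar x$ gives $\bar x\,x\,x\,\bar x$. This is a wire carrying $\bar x$ followed by a wire carrying $x$. Erasing the second wire gives negation. Negating the first wire instead gives fan-out.

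*Or.* On two adjacent wires, use
$$x\,\bar x\,y\,\bar y\ \to\ x\,[2u]\,v\,\bar y\ \to\ x\,u\,u\,v\,\bar y\ \to\ g\,u\,v\,\bar y\ \to\ g\,\bar g\,\mathbf 1 .$$
The first rewrite forces $2u+v=\bar x+y$, so $u=\bar x\wedge y$. The third replaces $xu$ by the single bit $g=x+u=x\vee y$. The whole word has length $2$, so $u+v+\bar y=2-g$, and the last rewrite forces the bit $\bar g$.

*Swap.* Adjacent wires can be exchanged by the standard planar crossover [Goldschlager, 1977], which we spell out. Not and Or give NAND on adjacent wires. From $(x,y)$, fan-out and NAND produce $(x,u,u,y)$ with $u=\mathrm{NAND}(x,y)$. Then $\mathrm{NAND}(\mathrm{NAND}(x,u),\mathrm{NAND}(u,y))=x\oplus y$. With XOR available, we pass from $(x,y)$ to $(x,x\oplus y,x\oplus y,y)$, and then to $(y,x)$.

Now guess the seed bits and evaluate $\Gamma$ gate by gate, using swaps to make operands adjacent. Keep wires carrying $\bar b_{j,a}$ and $\chi_j$ in the required order, and erase the rest. Applying Copy to the last $x$ of $x^r\bar x^r$ gives $x^{r+1}\bar x^{r+1}$, so each wire can be grown into its block.

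Apart from shifts, this takes polynomially many rewrites, and each consumes at most one permanent edge. Let $h$ be their number. The shifts are then polynomially many as well. After the seed has been guessed, every operation has exactly one length-preserving assignment to its new edges. Consistent settings therefore correspond bijectively to seeds. ∎

### A.7 Proof of Proposition 7

The template is planar with $s$ and $t$ on its outer face, so the chain is planar. Weights $1$ and $2$ give inspection probabilities $1/2$ and $3/4$.

Fix a consistent setting. For a node $v$ on any frontier, let $\Pi(v)$ be the length of that frontier from $s$ to $v$. Rewrites preserve length, so this does not depend on the frontier chosen. We have $\Pi(s)=0$ and $\Pi(t)=h$.

A simple $s$-$t$ path of $H$ is a sequence of frontier edges and whole links. Define the *reduced length* of such a step from $u$ to $v$ as its length minus $\Pi(v)-\Pi(u)$. The length of the path is $h$ plus the sum of its reduced lengths. There are three kinds of step.

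- A frontier edge crossed forwards has reduced length $0$.
- A frontier edge or link crossed backwards has nonnegative reduced length, since $\Pi$ does not increase along the step.
- A link crossed from $u_{j,a}$ to $v_j$ has reduced length $M\bar b_{j,a}-\beta_j\chi_j$, by (4).

*True formulas.* Independently in each copy, deploy the setting of a seed drawn as in PROPOSITION 3(i). Fix a simple path $p$ of $H$. All links with index $j$ end at $v_j$, so $p$ crosses at most one of them forwards. Let $J$ be the set of indices for which it does, and let $u_{j,a_j}$ be the start of that link. Since $o_j\le Q$,
$$2^{-\mathrm{len}_z(p)}\le2^{-h}\prod_{j\in J}o_j2^{-M\bar b_{j,a_j}}\le2^{-h}\prod_{j\in J}\big(o_jb_{j,a_j}+\eta\big).$$
Expand the last product and apply (1) to each term. The expectation is at most $2^{-h}(1+\eta)^{d+1}$. By independence, every path of the chain has expected survival at most $\theta$. The total flow is at most $1$, so $\mathrm{val}(k)\le\theta$.

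*False formulas.* Draw $\mathbf a\sim\mu$. Follow the last frontier, but take the link from $u_{j,a_j}$ to $v_j$ for every $j$. When $\mathbf a\in B$, this path has survival $2^{-h}\prod_jo_j=2^{-h}Q$. By PROPOSITION 3(ii), condition (3) holds with $\sigma_0=2^{-h}$.

All the $\sigma_\alpha$ equal $2^{-h}$. The unit flow $\frac1{R+1}\sum_{\alpha=0}^R\nu_\alpha$ is feasible. By THEOREM 4, it earns at least $2^{-hT}\exp(T/K)/(R+1)$ against every set of at most $(1+1/K)k$ stations. By (5), $\theta\le2^{-hT}\exp(T/(2K))$, and the claim follows. ∎

### A.8 Proof of Theorem 8

Apply the reduction of THEOREM 1 with $\varepsilon/2$, making $m$ as large as needed. Put $\theta'=2^{m^{1-\varepsilon}}\theta$. Treat a circuit output with more than $(1+m^{-\varepsilon})k$ stations as the empty set, so that every circuit defines a strategy within this budget.

If $\Psi$ is true, some polynomial-size sampler has $U_a(\mathbf x,\mathbf f)\le\theta'$ for all $\mathbf f\in\mathcal F$. If $\Psi$ is false, then for every sampler some vertex $\mathbf f$ of $\mathcal F$ has
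$$U_a(\mathbf x,\mathbf f)\ge2^{m^{1-\varepsilon/2}}\theta\ge8\theta'.$$
As in Section A.2, vertices have polynomial-size descriptions.

Fix a sampler and a flow. After clearing denominators, $U_a(\mathbf x,\mathbf f)$ is a sum, over the sampler's inputs, of nonnegative integers computable in polynomial time with a SAT oracle. It is thus a #P function relative to SAT. Stockmeyer [1985] shows that a #P function can be approximated within a factor $2$ in deterministic polynomial time with a $\Sigma_2^p$ oracle, and his proof relativizes. So a factor-$2$ estimate of $U_a(\mathbf x,\mathbf f)$ is computable within PH.

Hence $\Psi$ is true exactly when there is a polynomial-size sampler such that, for all feasible flows of polynomial description length, the estimate is at most $2\theta'$. This predicate is in PH, so PSPACE $\subseteq$ PH. ∎

### A.9 Proof of Proposition 9

Let $q=1-\tau$. Maximize $\Delta$ over $y\in[0,1]^I$, subject to $\sum_iy_i\le k$ and $\sum_{i\in p}y_i\ge\Delta$ for all $p\in\mathcal P$. Shortest paths separate the constraints, so this linear program is solvable in polynomial time. Let $(y,\Delta)$ be optimal.

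The marginals of any mixed strategy respect the budget, so some path meets at most $\Delta$ operated stations in expectation. By Jensen's inequality, its expected survival is at least $q^\Delta$. Hence $\mathrm{val}(k)\ge c_{\min}q^\Delta$.

Let $r_i$ be the least total $y$-weight that a walk from $s$ passes before arriving at station $i$. Consider an $s$-$t$ path with stations $i_1,\dots,i_l$ in order. Then
$$r_{i_1}=0,\qquad r_{i_{j+1}}\le r_{i_j}+y_{i_j},\qquad r_{i_l}+y_{i_l}\ge\Delta .$$
So the intervals $[r_i,r_i+y_i)$ of its stations cover $[0,\Delta)$.

For $u\in[0,1)$, operate each station whose interval meets $u+\mathbb Z$. An interval contains at most one such point, so every path meets at least $\lfloor\Delta\rfloor$ operated stations. For uniform $u$, the expected number of operated stations is $\sum_iy_i\le k$. Only $O(|I|)$ different sets arise, so we can find one of size at most $k$. It lets through at most $Fq^{\lfloor\Delta\rfloor}\le Fq^{\Delta}/q$, which gives the stated factor. ∎
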